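\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{FedNMUT Revisited---A Short Convergence Analysis of Noisy Model Update Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the non-convex convergence theorem for FedNMUT, the decentralized learning algorithm of Chellapandi, Upadhyay, Hashemi, and \.Zak. The proof rests on an identity: the bias term of the algorithm satisfies a linear recursion in which no gradient appears. One triangle inequality then eliminates this term, and no composite Lyapunov function is needed. The resulting bound covers the whole original parameter range, has smaller constants, and is free of the unestimated bias term in the original bound. One coefficient of the original statement is printed with a factor $1/n$, where $n$ is the number of clients, that its derivation does not supply. We show by example that the statement is false with this factor. We prove it in full without the factor, and exactly as printed in the step size regime of its $\mathcal{O}(1/\sqrt{T})$ corollary, where $T$ is the number of rounds.
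\end{abstract}

\section{Introduction}

\subsection{Motivation}
Clients that train a common model without a server face two obstacles: their data differ, and their messages are corrupted in transit. FedNMUT~\cite{fednmut} was designed for both. Each client transmits its model update over a noisy channel, after correcting it by a bias term formed from the updates of the preceding round. This term gives the algorithm memory, and it is what makes the analysis harder than that of decentralized Stochastic Gradient Descent (SGD). In this paper, we show that it can be removed from the analysis in a few lines.

\subsection{Literature Overview}
Non-convex analyses of decentralized SGD pair a descent inequality for the average model with a bound on the consensus error~\cite{lian,koloskova}, and we keep this division. Recent refinements account for the whole spectrum of the mixing matrix, both for decentralized SGD~\cite{takezawa} and for gradient tracking on strongly convex problems~\cite{alghunaim}.

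Tracking model updates was proposed by Aketi, Hashemi, and Roy~\cite{gut}, whose theorem for noiseless channels already has the parameter restrictions used below. The closest work is~\cite{fednmut}, which adds channel noise, and we know of no proof of its theorem other than that of its authors. That proof derives coupled one-step inequalities for the objective, the squared consensus error, and the squared bias, and combines them in a weighted three-term Lyapunov function. The stochastic gradients are estimated anew in each of the three. The second moment of the bias remains in the final bound.

We borrow three devices. Closing a loop of inequalities between norms of entire sequences is the small-gain method, applied to gradient tracking by Nedi\'c, Olshevsky, and Shi~\cite{nedic}. Shifting the iterate to cancel a geometric memory is standard for momentum methods~\cite{ghadimi,yu}. Piecewise quadratic objectives, on which gradient noise displaces the average iterate, come from lower bounds for local SGD~\cite{woodworth,glasgow}.

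\subsection{Paper's Contributions}
Our main observation is Lemma~\ref{lem:id}: the bias is an exponential filter of the consensus error and the channel noise alone. This identity replaces the second-moment analysis of the bias in~\cite[Lemma~4]{fednmut}. The consensus error then satisfies one scalar inequality, and the only quantity that we telescope is the objective. No external result is used beyond textbook inequalities.

The argument also repairs two steps of~\cite{fednmut}. The first is the coefficient mentioned in the abstract. The second is a cross term that is set to zero there, although it need not vanish. Both are explained in Section~\ref{sec:conv}. The counterexample in Section~\ref{sec:ex} plays no part in the convergence proof.

\section{Problem Statement, Algorithm, and Assumptions}

\subsection{Problem Statement}
A network of $n$ clients seeks to minimize
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi_i\sim\mathcal D_i}[F_i(x,\xi_i)],\qquad x\in\mathbb R^d,
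\]
where $f^*=\inf f>-\infty$. In round $t$, client $i$ holds a model $x_i^t$, computes $g_i^t=\nabla F_i(x_i^t,\xi_i^t)$, and incurs channel noise $\delta_i^t$. These vectors are the columns of the $d\times n$ matrices $X^t$, $G^t$, and $\delta^t$. We let $H^t$ have columns $\nabla f_i(x_i^t)$, and we write $N^t=G^t-H^t$. A bar denotes the mean of the columns, as in $\bar x^t=X^t\one/n$. The consensus error is
\[
C^t=X^tP,\qquad P=I-\tfrac1n\one\one^\top .
\]

\begin{definition}[\textbf{Mixing matrix}]
A mixing matrix is a symmetric $W\in[0,1]^{n\times n}$ with $W\one=\one$.
\end{definition}
Such a matrix commutes with the orthogonal projection $P$, and it satisfies $P(I-W)=I-W$ and $\|I-W\|_2\le2$.

\textbf{FedNMUT~\cite{fednmut}:} For a step size $\eta>0$ and a scaling factor $\mu\in[0,1)$, the algorithm in matrix form is
\begin{equation}\label{eq:alg}
\begin{aligned}
\Delta^t&=G^t+\tfrac1\eta X^t(I-W), &\qquad B^t&=\widetilde Y^{t-1}W+\tfrac1\eta X^t(I-W)-\Delta^{t-1},\\
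\widetilde Y^t&=\Delta^t+\mu B^t+\delta^t, & X^{t+1}&=X^t-\eta\widetilde Y^t .
\end{aligned}
\end{equation}
Here $\widetilde Y^t$ holds the transmitted updates, and $B^t$ is the bias, with column mean $\bar b^t$. In particular,
\begin{equation}\label{eq:X}
X^{t+1}=X^tW-\eta(H^t+\mu B^t)-\eta(N^t+\delta^t).
\end{equation}
All clients start from the same point, with $\widetilde Y^{-1}=\Delta^{-1}=0$, so that $C^0=B^0=0$. This is implicit in~\cite{fednmut}, where the initial value of the Lyapunov function is taken to be $f(\bar x^0)-f^*$.

\subsection{Assumptions}
We work under the five assumptions of~\cite{fednmut}. Let $\mathcal F_t$ be generated by the samples and the channel noise of the rounds before $t$. Then $X^t$, $H^t$, and $B^t$ are $\mathcal F_t$-measurable.

\begin{assumption}[\textbf{Smoothness}]\label{as1}
The gradients of $F_i(\cdot,\xi)$ and of $f_i$ are $L$-Lipschitz.
\end{assumption}
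\begin{assumption}[\textbf{Bounded Variance}]\label{as2}
Given $\mathcal F_t$, the clients sample independently, and each column of $N^t$ has mean zero and second moment at most $\sigma^2$.
\end{assumption}
\begin{assumption}[\textbf{Mixing matrix}]\label{as3}
There is $\rho\in(0,1]$ such that $\|XPW\|_F^2\le(1-\rho)\|XP\|_F^2$ for every $X$.
\end{assumption}
\begin{assumption}[\textbf{Noise model}]\label{as4}
The vectors $\delta_i^t$ are independent of each other and of the samples, with $\E\delta_i^t=0$ and $\E\|\delta_i^t\|^2=D_{t,i}^2<\infty$.
\end{assumption}
\begin{assumption}[\textbf{Bounded Client Dissimilarity}]\label{as5}
At every $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.
\end{assumption}

\section{Convergence Analysis}\label{sec:conv}
We state three lemmas and deduce the theorem from them. The lemmas are proved in the appendix. Throughout, Assumptions~\ref{as1}--\ref{as5} hold and
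\begin{equation}\label{eq:par}
\eta\le\frac{\rho}{7L},\qquad \kappa:=\frac{\mu}{1-\mu}\le\frac{\rho}{42}.
\end{equation}
The two further restrictions listed in~\cite[Theorem~1]{fednmut} are not needed.

Fix $T\ge1$. For a sequence $U=(U^t)_{t\ge0}$ of random matrices with $k$ columns, where $k=n$ or $k=1$, put
\[
\|U\|_T^2=\frac1{kT}\sum_{t=0}^{T-1}\E\|U^t\|_F^2,\qquad U^+=(U^{t+1})_{t\ge0}.
\]
Being an $L^2$ norm, $\|\cdot\|_T$ obeys the triangle inequality. Also,
\begin{equation}\label{eq:shift}
\|U\|_T\le\|U^+\|_T\quad\text{whenever }U^0=0 .
\end{equation}
All norms below are finite, by induction on $t$, since each $\nabla f_i$ grows at most linearly. We abbreviate
\[
\bar D^2=\|\delta\|_T^2=\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^nD_{t,i}^2,\qquad s^2=\sigma^2+\bar D^2 .
\]

\begin{lemma}\label{lem:id}
For every $t\ge0$,
\[
B^{t+1}=\mu B^t+\delta^t+\tfrac1\eta(2C^{t+1}-C^t)(I-W),
\qquad\text{and hence}\qquad \bar b^{t+1}=\mu\bar b^t+\bar\delta^t .
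\]
\end{lemma}

\begin{lemma}\label{lem:cons}
The consensus error satisfies
\[
\|C\|_T^2\le\eta^2\Big(\frac{5.1\,s^2}{\rho}+\frac{50\,\zeta^2}{\rho^2}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:desc}
The average model satisfies
\[
\|\nabla f(\bar x)\|_T^2\le\frac{3(f(\bar x^0)-f^*)}{2\eta T}+\frac{4L\eta s^2}{5n}+\frac32L^2\|C\|_T^2+\frac{L^2\eta^2\bar D^2}{500}.
\]
\end{lemma}

To state the original bound, define
\begin{align*}
R(K)={}&\frac{2(f(\bar x^0)-f^*)}{\eta T}+\frac{L\mu^2\eta}{nT}\sum_{t=0}^{T-1}\E\|B^t\|_F^2
+2L^2\eta^2\sigma^2\Big[K+\frac{1-\mu}2+\frac1{2nL\eta}\Big]\\
&+2L^2\eta^2\zeta^2\Big[\frac{48}{\rho^2}+\frac12\Big]
+2L^2\eta^2n\bar D^2\Big[\frac{16}{n\rho^2}+\frac12+\frac1{2nL\eta}\Big].
\end{align*}
Theorem~1 of~\cite{fednmut} is printed as $\|\nabla f(\bar x)\|_T^2\le R(16/(\rho n))$, but the coefficient that its derivation yields is $K=16/\rho$. Indeed, the consensus lemma proved in its appendix contains $4\eta^2\sigma^2$, as does the first display in the proof of its theorem. The extra $1/n$ enters that proof when this term is multiplied by $4L^2\eta/\rho$. Section~\ref{sec:ex} shows that the printed version is false in general.

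\begin{theorem}[\textbf{Non-convex convergence of FedNMUT}]\label{thm}
Under Assumptions~\ref{as1}--\ref{as5} and~\eqref{eq:par}, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^t)\|^2\le
\frac{3(f(\bar x^0)-f^*)}{2\eta T}+\frac{4L\eta s^2}{5n}
+L^2\eta^2\Big(\frac{8s^2}{\rho}+\frac{75\zeta^2}{\rho^2}\Big).
\end{equation}
The right side is at most $R(16/\rho)$. If $n\le4$ or $nL\eta\le\rho/40$, it is also at most $R(16/(\rho n))$.
\end{theorem}

\begin{proof}
Substituting Lemma~\ref{lem:cons} into Lemma~\ref{lem:desc} gives~\eqref{eq:main}, since $\bar D^2\le s^2/\rho$ and $7.65+0.002\le8$. For the comparison, note that
\[
R(K)\ge\frac{2(f(\bar x^0)-f^*)}{\eta T}+\frac{L\eta s^2}{n}
+L^2\eta^2\Big(2K\sigma^2+\frac{32\bar D^2}{\rho}+\frac{96\zeta^2}{\rho^2}\Big).
\]
This dominates~\eqref{eq:main} term by term when $K\ge4/\rho$, which covers $K=16/\rho$, and also $K=16/(\rho n)$ for $n\le4$. If $nL\eta\le\rho/40$, the term $8L^2\eta^2\sigma^2/\rho$ is instead covered by the unused $L\eta s^2/(5n)$.
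\end{proof}

The three terms of~\eqref{eq:main} measure the initial gap, the noise that survives averaging over the clients, and the cost of disagreement. Independence of the channel noise across clients serves only to divide $\bar D^2$ by $n$ in the second term. The comparisons with $R$ hold without it, because $R$ contains $L\eta\bar D^2$.

The proof of Lemma~\ref{lem:desc} shifts $\bar x^t$ by a multiple of $\bar b^t$, for the following reason. In~\cite[Lemma~2]{fednmut}, the term $\E\langle\nabla f(\bar x^t),\bar b^t\rangle$ is discarded because $\E\bar b^t=0$. However, both factors depend on past noise. For $f_i(x)=\|x\|^2/2$, exact gradients, and $X^0=0$, the term equals $-\eta\E\|\bar\delta^0\|^2$ at $t=1$. After the shift, it does not arise.

\begin{corollary}
Let $\eta=\gamma\sqrt{n/T}$ for a fixed $\gamma>0$, and let $\kappa\le\rho/42$. For $T\ge49\gamma^2L^2n/\rho^2$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^t)\|^2
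=\mathcal O\Big(\frac{1+s^2}{\sqrt{nT}}+\frac{ns^2}{\rho T}+\frac{n\zeta^2}{\rho^2T}\Big),
\]
with a constant depending only on $\gamma$, $L$, and $f(\bar x^0)-f^*$. For $T\ge1600\gamma^2L^2n^3/\rho^2$, the bound of~\cite{fednmut} also holds as printed.
\end{corollary}
\begin{proof}
The two conditions on $T$ say that $\eta\le\rho/(7L)$ and $nL\eta\le\rho/40$, respectively. Apply Theorem~\ref{thm}.
\end{proof}

Thus bounded channel variances give the rate $\mathcal O(1/\sqrt{nT})$ for large $T$, with no hypothesis on the size of $B^t$.

\section{A Counterexample to the Printed Coefficient}\label{sec:ex}
We now show that the term $L^2\eta^2\sigma^2/\rho$ in~\eqref{eq:main} is necessary, up to a constant. Take $d=1$, $n\ge2$, $\mu=0$, noiseless channels, and $X^0=0$. For $\sigma>0$ and $\rho\in(0,1]$, let
\[
F_i(x,\xi)=x^2+\tfrac12x|x|+\xi x,\quad \xi\sim\mathcal N(0,\sigma^2),\qquad
W=\lambda I+\tfrac{1-\lambda}{n}\one\one^\top,\quad\lambda=\sqrt{1-\rho}.
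\]
Then $f'(x)=2x+|x|$ and $f(\bar x^0)=f^*$. The assumptions hold with $L=3$ and $\zeta=0$.

\begin{proposition}
In this example, for every $0<\eta\le\rho/(7L)$,
\[
\liminf_{T\to\infty}\|\nabla f(\bar x)\|_T^2\ge\frac{L^2\eta^2\sigma^2}{1458\,\rho}.
\]
\end{proposition}

\begin{proof}
Write $C=U+V$, where $U^0=V^0=0$ and
\[
U^{t+1}=\lambda U^t-\eta N^tP,\qquad V^{t+1}=\lambda V^t-\eta H^tP .
\]
For $t\ge1$, each entry of $U^t$ is a centered Gaussian of variance $(1-\lambda^{2t})u^2$, where $u=\eta\sigma\sqrt{(1-1/n)/\rho}$. Since all $f_i$ coincide, $\|HP\|_T\le L\|C\|_T$. Hence~\eqref{eq:shift} gives
\[
\|V\|_T\le\Big(1-\frac\rho2\Big)\|V\|_T+\frac\rho7(\|V\|_T+u),
\qquad\text{so}\qquad\|V\|_T\le\frac{2u}{5}.
\]
Let $\avg$ denote expectation averaged over $i$ and $0\le t<T$, and put $m_T=\avg|\bar x^t|$. We have $x_i^t=\bar x^t+U_i^t+V_i^t$, $\avg|U_i^t|\to\sqrt{2/\pi}\,u$, and $\sqrt{2/\pi}-2/5>1/3$. Therefore $\avg|x_i^t|\ge u/3-m_T$ for large $T$. Summing $\bar x^{t+1}=\bar x^t-\eta\bar g^t$ now yields
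\[
-\frac{\E\bar x^T}{\eta T}=\avg\big(2x_i^t+|x_i^t|\big)\ge\frac u3-3m_T .
\]
Because $|x|\le|f'(x)|$, Theorem~\ref{thm} with horizon $T+1$ gives $\E|\bar x^T|^2=\mathcal O(T)$. The left side thus tends to zero, and $\liminf m_T\ge u/9$. Finally, $\|\nabla f(\bar x)\|_T\ge m_T$ and $u^2\ge L^2\eta^2\sigma^2/(18\rho)$.
\end{proof}

At $\eta=\rho/(7L)$, the printed bound equals $(1+39/(\rho n))L^2\eta^2\sigma^2$ for every $T$. For $\rho=10^{-4}$ and $n=10^6$, this is $1.39\,L^2\eta^2\sigma^2$, whereas the lower bound exceeds $6.8\,L^2\eta^2\sigma^2$.

The same objective shows that the common starting point cannot be dropped. With $\sigma=0$, $n=2$, and $X^0=(1,-1)$, we get $R(K)=0$, but $f'(\bar x^1)=-\eta$.

\section{Summary and Conclusions}
The bias of FedNMUT depends on the gradients only through the consensus error. This reduces the convergence analysis to one scalar inequality and one descent estimate. The outcome strengthens the theorem of~\cite{fednmut} over its whole parameter range, after a correction to one coefficient that is shown to be necessary.

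\appendix[Technical Results]

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Write $W=I-(I-W)$ in the first term of $B^{t+1}$. By~\eqref{eq:alg},
\[
B^{t+1}=(\widetilde Y^t-\Delta^t)+\tfrac1\eta(X^{t+1}-\eta\widetilde Y^t)(I-W)
=\mu B^t+\delta^t+\tfrac1\eta(2X^{t+1}-X^t)(I-W).
\]
The two claims follow from $I-W=P(I-W)$ and $(I-W)\one=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
Let $c=\|C^+\|_T$, so that $\|C\|_T\le c$. Lemma~\ref{lem:id} and~\eqref{eq:shift} give $\|B\|_T\le\mu\|B\|_T+\bar D+6c/\eta$. Hence
\begin{equation}\label{eq:B}
\eta\mu\|B\|_T\le\kappa(6c+\eta\bar D)\le\frac\rho7c+\frac{\rho\eta\bar D}{42}.
\end{equation}
Multiplying~\eqref{eq:X} by $P$ yields
\[
C^{t+1}=A^t-\eta(N^t+\delta^t)P,\qquad A^t=C^tW-\eta H^tP-\eta\mu B^tP .
\]
Assumption~\ref{as3} gives $\|CW\|_T\le(1-\rho/2)c$. Comparing each $\nabla f_i(x_i^t)$ with $\nabla f_i(\bar x^t)$, Assumptions~\ref{as1} and~\ref{as5} give $\|HP\|_T\le Lc+\zeta$. With~\eqref{eq:B}, $\eta L\le\rho/7$, and $\frac12-\frac27\ge\frac15$, we obtain
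\[
\|A\|_T\le\Big(1-\frac\rho5\Big)c+\frac\rho5\,r,\qquad r=5\eta\Big(\frac\zeta\rho+\frac{\bar D}{42}\Big).
\]
Now $A^t$ is $\mathcal F_t$-measurable, while $N^t$ and $\delta^t$ are centered and independent given $\mathcal F_t$. The cross terms therefore vanish, and convexity of the square gives
\[
c^2\le\|A\|_T^2+\eta^2s^2\le\Big(1-\frac\rho5\Big)c^2+\frac\rho5r^2+\eta^2s^2 .
\]
Thus $c^2\le r^2+5\eta^2s^2/\rho$. The lemma follows because $r^2\le50\eta^2\zeta^2/\rho^2+0.1\,\eta^2\bar D^2$ and $\bar D^2\le s^2/\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:desc}]
Set $z^t=\bar x^t-\eta\kappa\bar b^t$, so that $z^0=\bar x^0$. Average the columns of~\eqref{eq:X} and use $\bar b^{t+1}=\mu\bar b^t+\bar\delta^t$. Since $\kappa(1-\mu)=\mu$, the terms in $\bar b^t$ cancel:
\[
z^{t+1}=z^t-\eta(h^t+v^t),\qquad h^t=\frac1n\sum_{i=1}^n\nabla f_i(x_i^t),\qquad v^t=\bar N^t+(1+\kappa)\bar\delta^t .
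\]
Write $a^t=\nabla f(z^t)$ and $p^t=\nabla f(\bar x^t)$. As $\E[v^t\mid\mathcal F_t]=0$ and $L\eta\le1/7$, smoothness gives
\begin{equation}\label{eq:step}
\E f(z^{t+1})\le\E f(z^t)-\eta\,\E\big[\langle a^t,h^t\rangle-\tfrac1{14}\|h^t\|^2\big]+\tfrac12L\eta^2\,\E\|v^t\|^2 .
\end{equation}
Any vectors $a,p,h$ satisfy $\langle a-p,h\rangle\ge-2\|a-p\|^2-\frac18\|h\|^2$, and so
\[
\langle a,h\rangle-\tfrac1{14}\|h\|^2
\ge\langle p,h\rangle-\tfrac14\|h\|^2-2\|a-p\|^2
\ge\tfrac23\|p\|^2-\|h-p\|^2-2\|a-p\|^2 .
\]
The two sides of the last inequality differ by exactly $\frac1{12}\|3h-2p\|^2$. Inserting this into~\eqref{eq:step} and summing over $0\le t<T$, we get
\begin{equation}\label{eq:sum}
\|p\|_T^2\le\frac{3(f(\bar x^0)-f^*)}{2\eta T}+\frac34L\eta\|v\|_T^2+\frac32\|h-p\|_T^2+3\|a-p\|_T^2 .
\end{equation}
By independence, $\|v\|_T^2\le(43/42)^2s^2/n\le16s^2/(15n)$. By smoothness and Jensen's inequality, $\|h-p\|_T\le L\|C\|_T$. Finally, Lemma~\ref{lem:id} and~\eqref{eq:shift} give $\|\bar b\|_T\le\mu\|\bar b\|_T+\bar D$, whence
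\[
\|a-p\|_T\le L\eta\kappa\|\bar b\|_T\le L\eta\kappa(1+\kappa)\bar D\le\frac{L\eta\bar D}{40}.
\]
Substituting these three bounds into~\eqref{eq:sum} proves the lemma.
\end{proof}

\end{document}
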